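# An Exact Vectorization Scheme for Integer Linear Set-valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set-valued optimization problems whose values are the outcome sets of bounded integer linear programs with $m\ge 2$ integer cost vectors, ordered by the nonnegative orthant. Such sets are nonconvex in general and can have arbitrarily many nondominated points. For the lower-type, the upper-type and the set less relation, we construct a multi-objective problem with at most $2(3mG)^{10m^2}$ objectives that has the same weakly minimal solutions and the same minimal solutions in the classical sense. Here $G$ bounds the product of the largest absolute cost coefficient and the largest 1-norm of a Graver element of the constraint matrix. The feasible set, the right-hand sides and the variable bounds have no influence on the number of objectives. The proof rests on a separation theorem that uses one inequality and one congruence of small modulus.

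Conversely, fix a constraint matrix with nontrivial kernel and a cost bound, and let $G$ be the corresponding product. Every choice of objectives that is exact for the lower-type relation on all associated outcome sets has at least $G$ members. In the worst case over matrices, an exponent of order $m^2$ is necessary. For mixed-integer programs with fixed integer matrices, a finite exact scheme exists if the right-hand sides are integral, and may fail to exist otherwise.

**Keywords:** set-valued optimization, set approach, vectorization, multi-objective integer programming, Graver basis

**Mathematics subject classifications (MSC 2020):** 49J53, 90C10, 90C11, 90C29

## 1 Introduction

In the set approach to set-valued optimization, a decision $x$ is judged by a whole set $F(x)$ of outcome vectors, and such sets are compared by set relations [18]. Two-stage decisions with several criteria are a natural source of these problems [16]. A first decision, such as the capacities of a network, fixes the constraints of a second one, such as a flow. The set $F(x)$ then consists of the cost vectors that remain attainable. If the second decision is discrete, $F(x)$ is the outcome set of a multi-objective integer program.

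Vectorization replaces the comparison of sets by the comparison of vectors. Jahn [17] did this for convex sets with infinitely many weighted sums. Eichfelder and Rocktäschel [7] keep finitely many of these sums. Eichfelder, Quintana and Rocktäschel [6] instead add finitely many points of $F(x)$ as variables, which needs no convexity but applies only to the lower-type relation. In general, both schemes merely approximate the original problem. The central question is when a finite replacement is exact.

For the second scheme, exactness is proved in [6] for finite feasible sets, for values with boundedly many minimal points, for polytopes with boundedly many vertices and, under regularity assumptions, for convex graphs. Eichfelder, Gerlach, Quintana and Rocktäschel [5] compare the two schemes. They show that the first one is exact for polytopes with a fixed constraint matrix and a varying right-hand side. Each of these results relies on convexity or on a bound for the number of relevant points. Integer programs offer neither. Their number of nondominated points can grow without limit with the right-hand side, and weighted sums miss the unsupported ones.

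In this paper, we show that an exact finite vectorization exists nevertheless, and we identify the parameter that governs its size. Suppose that the values are outcome sets of bounded integer programs with $m\ge2$ integer cost vectors and that the ordering cone is $\mathbb R^m_+$. Let $G$ bound the largest absolute cost coefficient times the Graver 1-norm of the constraint matrix. Then $(3mG)^{10m^2}$ explicit objectives suffice for the lower-type or the upper-type relation, and twice as many for the set less relation (Theorem 3.8). Each objective is a Chebyshev scalarization whose reference points are the points of a lattice coset in a half-space. It follows that the scheme of [6] is exact as well (Theorem 3.10).

For each matrix with nontrivial kernel, the corresponding value of $G$ is also a lower bound on the number of objectives needed to represent the lower-type relation on its outcome sets (Theorem 3.13). For fixed $m$, this number is therefore polynomially equivalent to $G$. The order $m^2$ of the exponent is best possible (Theorem 3.14).

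The closest earlier work in integer programming is due to Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [2]. They prove that an integer cone agrees with a polyhedron on each residue class of a suitable modulus. Eisenbrand and Rothvoss [10] and Ligthart [19] extend this periodic convexity to integer hulls and to value functions. For one fixed pair of constraint and cost matrices, the existence of some finite vectorization can also be derived from [2]. The known bound on that modulus, however, is doubly exponential in the number of rows of the complete system [10, Section 4.1]. Our separation theorem lets the modulus depend on the point to be separated. This yields a bound that is polynomial in $G$ for fixed $m$ and otherwise independent of the size of the system. No common modulus can achieve this (Remark 3.6).

Bach et al. [1] decide related forall-exist statements in pseudopolynomial time when the total number of rows is fixed. Nondominated sets have also been described by generating functions in fixed dimension [3] and by value functions [12]. Our proof uses the Steinitz lemma in the manner of Eisenbrand and Weismantel [11]. Its last step, which adds up nearly tight inequalities on a residue class, follows an idea from [2]. Large families of exchanges with equal weight are used for matroids in [9].

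Section 2 fixes the setting. Section 3 contains the separation theorem, the vectorization results, the lower bounds and the mixed-integer case. Section 4 concludes the paper.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $[p]=\{1,\dots,p\}$ and $[p]_0=[p]\cup\{0\}$. The all-ones vector is $e$, and the unit vectors are $e^j$. The relations $\le$ and $<$ between vectors are meant componentwise. The convex cone generated by $W$ is $\operatorname{cone}(W)$, with $\operatorname{cone}(\emptyset)=\{0\}$.

**Assumption 1** *Let $m\ge2$ and $C=\mathbb R^m_+$. Let $\Omega\subseteq\mathbb R^n$ be nonempty, and let $F\colon\Omega\rightrightarrows\mathbb R^m$ have nonempty compact values.*

**Definition 2.1** *For $Y,Y'\subseteq\mathbb R^m$, the lower-type, upper-type and set less relations are given by*
$$
\begin{aligned}
Y\preceq^l Y'&:\iff Y'\subseteq Y+C,\\
Y\preceq^u Y'&:\iff Y\subseteq Y'-C,\\
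Y\preceq^s Y'&:\iff Y\preceq^lY'\text{ and }Y\preceq^uY'.
\end{aligned}
$$
*The strict relations $\prec^l,\prec^u,\prec^s$ are obtained by replacing $C$ with $\operatorname{int}(C)$.*

For $\diamondsuit\in\{l,u,s\}$ we consider the problem
$$
\min_{x\in\Omega}F(x)\quad\text{w.r.t. }\preceq^\diamondsuit. \tag{$\mathcal{SP}^\diamondsuit$}
$$

**Definition 2.2** *A point $\bar x\in\Omega$ is a weakly minimal solution of $(\mathcal{SP}^\diamondsuit)$ if no $x\in\Omega$ satisfies $F(x)\prec^\diamondsuit F(\bar x)$. It is a minimal solution if, for all $x\in\Omega$, $F(x)\preceq^\diamondsuit F(\bar x)$ implies $F(\bar x)\preceq^\diamondsuit F(x)$.*

This is the classical notion of minimality [18], which differs from the variant in [5, Definition 2.4 (ii)]. For multi-objective problems we use the same definitions with $<$ and $\le$. The solution sets are denoted by $\operatorname{wargmin}$ and $\operatorname{argmin}$.

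The scheme of [6] consists of the problems
$$
\min\ (y^1,\dots,y^p)\quad\text{s.t. }x\in\Omega,\ y^1,\dots,y^p\in F(x), \tag{$\mathcal{VP}_p$}
$$
where $p\in\mathbb N$. Let $\operatorname{wargmin}_x(\mathcal{VP}_p)$ be the set of $x$-components of their weakly minimal solutions. The definitions give
$$
\operatorname{wargmin}_x(\mathcal{VP}_p)\subseteq\operatorname{wargmin}(\mathcal{SP}^l). \tag{2.1}
$$
Equality for some $p$ is called the weakly minimal finite dimensional vectorization property (wFDVP) w.r.t. $(\mathcal{VP}_p)$.

Next, let $A$ be an integer matrix with $k$ columns. For $g,h\in\mathbb Z^k$, write $g\sqsubseteq h$ if $g_jh_j\ge0$ and $|g_j|\le|h_j|$ for all $j$. The *Graver basis* $\mathcal G(A)$ is the finite set of $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $A$. We set
$$
g_1(A):=\max\{\|g\|_1\mid g\in\mathcal G(A)\},
$$
and $g_1(A):=1$ if the kernel is trivial. Consider sets of the form
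$$
Z=\{z\in\mathbb Z^k\mid Az=b,\ \underline z\le z\le\overline z\}, \tag{2.2}
$$
where $b$ is integral and the entries of the bounds are integral or infinite.

**Proposition 2.3** [14, 20] *Let $z^0,z\in Z$. Then $z-z^0$ is a sum of finitely many, not necessarily distinct, vectors $g^i\in\mathcal G(A)$ with $g^i\sqsubseteq z-z^0$. In particular, the $g^i$ lie in a common orthant, and $z^0+\sum_{i\in I}g^i\in Z$ for every set $I$ of indices.*

We also need the Steinitz lemma in the following form.

**Proposition 2.4** [15] *Any finite family of vectors in $[-G,G]^m$ with sum zero can be ordered such that all partial sums lie in $[-mG,mG]^m$.*

**Definition 2.5** *For $c\in\mathbb N$, let $\mathcal Y_m(A,c)$ be the class of all nonempty sets*
$$
Y=\{y^0+Pz\mid z\in Z\},
$$
*where $Z$ is as in (2.2) with finite bounds, $y^0\in\mathbb Z^m$, and $P\in\mathbb Z^{m\times k}$ has entries in $[-c,c]$. For $G\in\mathbb N$, let $\mathcal Y_m(G)$ be the union of these classes over all $c$ and all matrices $A$, of any size, with $c\,g_1(A)\le G$.*

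**Assumption 2** *In addition to Assumption 1, let $G\in\mathbb N$ be such that $F(x)\in\mathcal Y_m(G)$ for all $x\in\Omega$.*

All data, including the matrices, may depend on $x$ in an arbitrary way. The union of the values may be unbounded.

**Example 2.6** Assumption 2 covers the following cases, provided that the feasible sets are nonempty and bounded and the costs are integers in $[-c,c]$.

(i) Let $F(x)=\{Pz\mid z\in\mathbb Z^k,\ Az\le b(x)\}$ with fixed integer matrices and any real-valued map $b$. Rounding $b(x)$ down and adding slack variables shows that $G=c\,g_1((A\ \ I))$ is admissible.

(ii) For integer flows in a network with $\mu$ nodes, the Graver elements are the signed cycles. Hence $G=c\mu$ is admissible for all capacities and demands.

(iii) If $A$ has $\mu$ rows and entries in $[-\Delta,\Delta]$, then $g_1(A)\le(2\mu\Delta+1)^\mu$ for any number of columns. For $n$-fold matrices with fixed blocks, $g_1(A)$ is bounded independently of the number of blocks. See [8] for both facts.

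## 3 Exact Vectorization by Periodic Reference Sets

If the integrality condition in Example 2.6 (i) is dropped, finitely many weighted sums are exact by [5, Theorem 3.21]. With integrality, even the family of all weighted sums fails.

**Example 3.1** Let $\Omega=\{x^1,x^2\}$, $F(x^1)=\{(0,4),(4,0)\}$ and $F(x^2)=\{(3,3)\}$. Then $x^2\in\operatorname{wargmin}(\mathcal{SP}^l)$. Yet every $\ell\in C\setminus\{0\}$ strictly prefers $x^1$, since $\min\{4\ell_1,4\ell_2\}<3(\ell_1+\ell_2)$.

We therefore need a substitute for separation by hyperplanes. For given $m\ge2$ and $G\in\mathbb N$, we use the notation
$$
V:=\mathbb Z^m\cap[-G,G]^m,\qquad D:=m!\,G^m,\qquad H:=(3mG)^{4m+2}.
$$

### 3.1 A Separation Theorem for Outcome Sets

We begin with three auxiliary results.

**Lemma 3.2** *Let $W\subseteq V$, $K=\operatorname{cone}(W)$ and $U=K\cap(-K)$.*

*(i) There is a finite set $\mathcal A\subseteq\mathbb Z^m$ with $K=\{y\mid a^\top y\ge0\text{ for all }a\in\mathcal A\}$ and $\|a\|_\infty\le D/(mG)$ for all $a\in\mathcal A$.*

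*(ii) Every $y\in K$ has a representation $y=\sum_{v\in W}\alpha_vv$ with $\alpha_v\ge0$ and $\sum_v\alpha_v\le(mD/G)\|y\|_\infty$. If $y$ is rational, the $\alpha_v$ can be chosen rational.*

*(iii) There is $q\in[D]$ such that every vector in $q(U\cap\mathbb Z^m)$ is a nonnegative integer combination of $W$.*

*Proof.* (i) Intersect the dual cone of $K$ with each orthant. The resulting cones are pointed and polyhedral. Each of their extreme rays satisfies $m-1$ linearly independent equations $v^\top a=0$ with $v\in V$. By Cramer's rule, it contains a nonzero integer vector with entries bounded in absolute value by $(m-1)!\,G^{m-1}=D/(mG)$. These vectors generate the dual cone, and we take them as $\mathcal A$.

(ii) By Carathéodory's theorem, $y$ is a nonnegative combination of at most $m$ linearly independent vectors of $W$. By Cramer's rule, each coefficient is at most $m!\,G^{m-1}\|y\|_\infty$, and it is rational if $y$ is.

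(iii) If $U=\{0\}$, take $q=1$. Otherwise, note that $\sum_v\alpha_vv\in U$ with nonnegative coefficients implies $-v\in K$ whenever $\alpha_v>0$. Hence $W\cap U$ spans $U$.

Let $v\in W\cap U$. By (ii), there is $\kappa\in\mathbb N$ such that $-\kappa v$ is a nonnegative integer combination of $W$. The same then holds for $-v=-\kappa v+(\kappa-1)v$, and thus for every integer combination of $W\cap U$.

Choose a basis of $U$ from $W\cap U$, and let $q\le D$ be the absolute value of a nonzero maximal minor of this basis. By Cramer's rule, every vector in $q(U\cap\mathbb Z^m)$ is an integer combination of the basis. □

**Lemma 3.3** *Let $\rho\in\mathbb N$, and let a finite family of vectors from $V$ have sum $d$ with $\|d\|_\infty\le\rho$. Then some subfamily with fewer than $(\rho+1)(2mG+1)^m$ members has sum $d$.*

*Proof.* Take a subfamily of least size with sum $d$. Append $\rho$ vectors from $\{-1,0,1\}^m$ with sum $-d$, and order all vectors as in Proposition 2.4. The appended vectors split the original ones into at most $\rho+1$ consecutive runs.

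A run of length $\kappa$ gives $\kappa+1$ consecutive partial sums. They are distinct, since otherwise a block with sum zero could be removed from the subfamily. Thus $\kappa<(2mG+1)^m$. □

The third lemma shows that a large supply of steps at one point cannot be used up by a short move.

**Lemma 3.4** *Let $Z$ be as in (2.2), and let $z^0,z\in Z$. Suppose that $g^1,\dots,g^t\in\mathcal G(A)$ lie in a common orthant and that $z^0+\sum_{i=1}^tg^i\in Z$. If $\|z-z^0\|_1<t$, then $z+g^i\in Z$ for some $i\in[t]$.*

*Proof.* Let $n_j$ be the number of indices $i$ for which $z+g^i$ violates a bound in coordinate $j$. It suffices to show $n_j\le|z_j-z^0_j|$, because then $\sum_jn_j<t$.

Let $n_j\ge1$. By symmetry, assume $g^i_j\ge0$ for all $i$. Then only the upper bound can be violated. With $\delta:=\overline z_j-z_j\ge0$, each violating index satisfies $g^i_j\ge\delta+1$. Hence
$$
\delta+n_j\le n_j(\delta+1)\le\sum_{i=1}^tg^i_j\le\overline z_j-z^0_j=\delta+z_j-z^0_j,
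$$
as required. □

We can now prove the separation theorem.

**Theorem 3.5** *Let $m\ge2$, $C=\mathbb R^m_+$, $Y\in\mathcal Y_m(G)$ and $w\in\mathbb Z^m\setminus(Y+C)$. Then there exist $\ell\in[D]_0^m\setminus\{0\}$ and $N\in[H]$ such that*
$$
w+Nu\notin Y+C\quad\text{for all }u\in\mathbb Z^m\text{ with }\ell^\top u\le0. \tag{3.1}
$$

*Proof.* It suffices to establish (3.1) for some $\ell\in\mathbb Z^m$ with $\|\ell\|_\infty\le D$. Indeed, if $\ell$ were zero or had a negative entry, there would be $u\in\mathbb N^m$ with $\ell^\top u\le0$. Large multiples of $u$ would then contradict (3.1).

After a translation, let $y^0=0$ in Definition 2.5. Append $m$ zero columns to $A$ and the identity matrix to $P$, and give the new variables the bounds $0$ and $+\infty$. Keeping the names $A$, $P$ and $Z$, we obtain
$$
S:=(Y+C)\cap\mathbb Z^m=\{Pz\mid z\in Z\}.
$$
The only new Graver elements are signed unit vectors. Therefore $\|g\|_1\le G$ and $Pg\in V$ for all $g\in\mathcal G(A)$.

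*Step 1: Steps available at a nearest point.* Choose $z^0\in Z$ minimizing $\|w-Pz^0\|_2$, and set $d:=w-Pz^0$. For $t\in\mathbb N$, let $W_t$ be the set of all $v\in V$ for which there are $g^1,\dots,g^t\in\mathcal G(A)$, not necessarily distinct, in a common orthant with
$$
Pg^1=\dots=Pg^t=v\quad\text{and}\quad z^0+g^1+\dots+g^t\in Z.
$$
Let $y=Pz\in S$, and decompose $z-z^0$ by Proposition 2.3. Every $v$ that occurs at least $t$ times among the images of the summands belongs to $W_t$. Thus, for every $t\in\mathbb N$,
$$
y=Pz^0+y'+y''\quad\text{with }y'\in\operatorname{cone}(W_t),\quad\|y''\|_\infty\le(t-1)|V|G. \tag{3.2}
$$

Suppose that $d\notin\operatorname{cone}(W_1)$. Lemma 3.2 (i) gives an integer vector $a$ with $\|a\|_\infty\le D$ that is nonnegative on this cone and satisfies $a^\top d<0$. By (3.2) with $t=1$, we have $a^\top(y-w)>0$ for all $y\in S$. So (3.1) holds with $\ell=a$ and $N=1$.

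From now on, let $d\in\operatorname{cone}(W_1)$. For $v\in W_1$, the choice of $z^0$ gives $\|d-v\|_2\ge\|d\|_2$, and hence $d^\top v\le mG^2/2$. With the coefficients from Lemma 3.2 (ii),
$$
\|d\|_\infty^2\le d^\top d=\sum_{v\in W_1}\alpha_v\,d^\top v\le\frac{mD}{G}\,\|d\|_\infty\,\frac{mG^2}{2}.
$$
In particular, $\|d\|_\infty\le\rho:=m^2GD$. We fix
$$
L:=(\rho+1)(2mG+1)^m,\qquad t:=GL,\qquad T:=2Dt|V|.
$$

*Step 2: For no $y\in S$ is $w-y$ a nonnegative integer combination of $W_t$.* Assume that $y=Pz$ with $z\in Z$ and that $w-y=\sum_jv^j$ with $v^j\in W_t$. Write $z-z^0=\sum_ig^i$ as in Proposition 2.3. Then $d=\sum_iPg^i+\sum_jv^j$. By Lemma 3.3, there are index sets $I$ and $J$ with $|I|+|J|<L$ and
$$
d=\sum_{i\in I}Pg^i+\sum_{j\in J}v^j.
$$
Start at $z^0+\sum_{i\in I}g^i\in Z$, and process the indices $j\in J$ one at a time. At each stage, the current point differs from $z^0$ by fewer than $L$ Graver elements. Its 1-distance from $z^0$ is therefore less than $t$. Since $v^j\in W_t$, Lemma 3.4 allows us to add a Graver element with image $v^j$ without leaving $Z$. The final point has image $Pz^0+d=w$, which contradicts $w\notin S$.

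*Step 3: Choice of $\ell$ and $N$.* Apply Lemma 3.2 to $W_t$, and let $\mathcal A$, $U$ and $q$ be the resulting objects. For $a\in\mathcal A$ we have $\|a\|_1\le D/G$. Using (3.2) and $\rho<t$, we obtain
$$
a^\top(y-w)\ge a^\top(y''-d)\ge-\frac DG\bigl((t-1)|V|G+\rho\bigr)>-T\quad\text{for all }y\in S. \tag{3.3}
$$
Let $N$ be the least multiple of $q$ with $N\ge T$. Let $\ell$ be the sum of a maximal linearly independent subset of $\mathcal A$. Then $\|\ell\|_\infty\le D$. With $B:=3mG$, each of $D$, $|V|$ and $(2mG+1)^m$ is at most $B^m$. Hence
$$
T\le4m^2G^2D^2B^{2m}\le\tfrac49B^{4m+2},\qquad N\le T+D\le2T\le H.
$$

Assume that $y=w+Nu\in S$ for some $u\in\mathbb Z^m$ with $\ell^\top u\le0$. By (3.3), the integer $a^\top u$ exceeds $-1$, and so it is nonnegative, for every $a\in\mathcal A$. Now $\ell^\top u\le0$ forces $a^\top u=0$ for all members of the chosen subset, and therefore for all $a\in\mathcal A$. Thus $u\in U$ and
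$$
w-y=-Nu\in q(U\cap\mathbb Z^m).
$$
By Lemma 3.2 (iii), this contradicts Step 2. □

**Remark 3.6** It is essential that $N$ may vary. Let $m=2$, $q\in[G]$ and $N\in\mathbb N$, and consider
$$
Y=\{(qj,-qj)\mid j\in\mathbb Z,\ |j|\le N+1\}\in\mathcal Y_2(G),\qquad w=(q-1,-1).
$$
For an integer $\theta$ with $|\theta|\le N$, the point $w+(\theta,-\theta)$ lies in $Y+C$ exactly if $q$ does not divide $\theta$. One of the vectors $u=\pm(1,-1)$ satisfies $\ell^\top u\le0$, so (3.1) forces $q\mid N$. A modulus that serves the whole class is thus a multiple of $\operatorname{lcm}(1,\dots,G)$, which grows exponentially in $G$.

### 3.2 Finite Dimensional Vectorization Properties

We now turn the separating sets into objective functions. For $\ell\in(\mathbb Z^m\cap C)\setminus\{0\}$, $N\in\mathbb N$ and $r\in\mathbb R^m$, define
$$
\mathcal R_{\ell,N,r}:=\{r+Nu\mid u\in\mathbb Z^m,\ \ell^\top u\le0\},\qquad
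\varphi_{\ell,N,r}(y):=\min_{v\in\mathcal R_{\ell,N,r}}\ \max_{j\in[m]}\,(y_j-v_j).
$$
The inner maximum is at least $\ell^\top(y-r)/\ell^\top e$, and it lies in $\bigcup_j(y_j-r_j+\mathbb Z)$. So the minimum is attained. The function $\varphi_{\ell,N,r}$ is the Gerstewitz functional [13] of the periodic staircase $\mathcal R_{\ell,N,r}-C$.

**Lemma 3.7** *Let $\varphi=\varphi_{\ell,N,r}$.*

*(i) The function $\varphi$ is nondecreasing and satisfies $\varphi(y+\tau e)=\varphi(y)+\tau$ for all $\tau\in\mathbb R$. In particular, it is continuous, and $y<y'$ implies $\varphi(y)<\varphi(y')$.*

*(ii) We have $\varphi(y)\le0$ if and only if $y\le v$ for some $v\in\mathcal R_{\ell,N,r}$. The same holds with both inequalities strict.*

*(iii) If $w-r\in N(\ell^\top e)\mathbb Z^m$, then $\varphi_{\ell,N,w}-\varphi_{\ell,N,r}$ is constant.*

*Proof.* Parts (i) and (ii) follow from the definition. For (iii), let $w-r=N(\ell^\top e)h$ with $h\in\mathbb Z^m$, and set $\bar u:=(\ell^\top e)h-(\ell^\top h)e$. Then $\ell^\top\bar u=0$ and $w=r+N\bar u+N(\ell^\top h)e$. Hence $\mathcal R_{\ell,N,w}=\mathcal R_{\ell,N,r}+N(\ell^\top h)e$. □

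By (iii), finitely many integer vectors $r$ suffice for each pair $(\ell,N)$. We use the index set
$$
\mathcal I:=\bigl\{(\ell,N,r)\ \big|\ \ell\in[D]_0^m\setminus\{0\},\ N\in[H],\ r\in[N\ell^\top e-1]_0^m\bigr\},
$$
which depends only on $m$ and $G$. Since $D+1$ and $mD$ are at most $(3mG)^m$, and $m\ge2$, we have
$$
|\mathcal I|\le(D+1)^m\,H\,(HmD)^m\le(3mG)^{6m^2+6m+2}\le(3mG)^{10m^2}. \tag{3.4}
$$
For a nonempty compact set $Y$, define
$$
f^l(Y):=\Bigl(\min_{y\in Y}\varphi_\iota(y)\Bigr)_{\iota\in\mathcal I},\qquad f^u(Y):=-f^l(-Y),\qquad f^s(Y):=\bigl(f^l(Y),f^u(Y)\bigr). \tag{3.5}
$$
The *periodic vectorization* of $(\mathcal{SP}^\diamondsuit)$ is the multi-objective problem
$$
\min_{x\in\Omega}f^\diamondsuit(F(x)). \tag{$\mathcal{PV}^\diamondsuit$}
$$
The following theorem is our main result.

**Theorem 3.8** *Let Assumption 2 hold, and let $\diamondsuit\in\{l,u,s\}$. For all $Y,Y'\in\mathcal Y_m(G)$,*
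$$
Y\preceq^\diamondsuit Y'\iff f^\diamondsuit(Y)\le f^\diamondsuit(Y'),\qquad
Y\prec^\diamondsuit Y'\iff f^\diamondsuit(Y)<f^\diamondsuit(Y'). \tag{3.6}
$$
*Consequently,*
$$
\operatorname{wargmin}(\mathcal{SP}^\diamondsuit)=\operatorname{wargmin}(\mathcal{PV}^\diamondsuit),\qquad
\operatorname{argmin}(\mathcal{SP}^\diamondsuit)=\operatorname{argmin}(\mathcal{PV}^\diamondsuit).
$$
*The number of objectives is at most $(3mG)^{10m^2}$ for $\diamondsuit\in\{l,u\}$, and at most twice this number for $\diamondsuit=s$.*

*Proof.* Let $\diamondsuit=l$. If $Y\preceq^lY'$, then $f^l(Y)\le f^l(Y')$ by monotonicity. Otherwise, choose $w\in Y'\setminus(Y+C)$, and take $\ell$ and $N$ from Theorem 3.5. Then $\mathcal R_{\ell,N,w}$ contains $w$ and does not meet $Y+C$. Lemma 3.7 (ii) gives
$$
\min_{y\in Y}\varphi_{\ell,N,w}(y)>0\ge\varphi_{\ell,N,w}(w)\ge\min_{y\in Y'}\varphi_{\ell,N,w}(y). \tag{3.7}
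$$
Let $r$ be the componentwise remainder of $w$ modulo $N\ell^\top e$. Then $\iota=(\ell,N,r)\in\mathcal I$, and Lemma 3.7 (iii) yields $f^l_\iota(Y)>f^l_\iota(Y')$. This proves the first equivalence.

The sets $Y$ and $Y'$ consist of integer points, the vectors $f^l(Y)$ and $f^l(Y')$ are integral, and $Y'-e\in\mathcal Y_m(G)$. Therefore
$$
Y\prec^lY'\iff Y\preceq^lY'-e\iff f^l(Y)\le f^l(Y')-e\iff f^l(Y)<f^l(Y').
$$

Next, $Y\preceq^uY'$ is equivalent to $-Y'\preceq^l-Y$, and likewise for the strict relations. As $\mathcal Y_m(G)$ is closed under negation, this proves (3.6) for $\diamondsuit=u$. The case $\diamondsuit=s$ combines the other two. The remaining claims follow from Definition 2.2 and (3.4). □

For $Y$ as in Definition 2.5 and $\iota=(\ell,N,r)$, the number $f^l_\iota(Y)$ is the optimal value of
$$
\min\ \tau\quad\text{s.t. }z\in Z,\ u\in\mathbb Z^m,\ \tau\in\mathbb Z,\quad y^0+Pz\le r+Nu+\tau e,\quad\ell^\top u\le0. \tag{3.8}
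$$
This integer linear program has only $m+1$ additional variables and $m+1$ additional constraints. Taking singletons for $Y'$ in (3.6) gives a statement about a single multi-objective integer program.

**Corollary 3.9** *Let $m\ge2$ and $Y\in\mathcal Y_m(G)$. Then*
$$
(Y+\mathbb R^m_+)\cap\mathbb Z^m=\{y\in\mathbb Z^m\mid\varphi_\iota(y)\ge f^l_\iota(Y)\text{ for all }\iota\in\mathcal I\}.
$$
*Thus the optimal values of at most $(3mG)^{10m^2}$ programs (3.8), all specified in advance, determine the whole nondominated set of $Y$, whatever its cardinality.*

We also obtain exactness of the scheme from [6].

**Theorem 3.10** *Under Assumption 2, $(\mathcal{SP}^l)$ satisfies (wFDVP) w.r.t. $(\mathcal{VP}_p)$ with $p=|\mathcal I|\le(3mG)^{10m^2}$.*

*Proof.* Let $\bar x\in\operatorname{wargmin}(\mathcal{SP}^l)$. For each $\iota\in\mathcal I$, choose a minimizer $\bar y^\iota$ of $\varphi_\iota$ on $F(\bar x)$. Assume that there are $x\in\Omega$ and $y^\iota\in F(x)$ with $y^\iota<\bar y^\iota$ for all $\iota$. Then
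$$
f^l_\iota(F(x))\le\varphi_\iota(y^\iota)<\varphi_\iota(\bar y^\iota)=f^l_\iota(F(\bar x))\quad\text{for all }\iota\in\mathcal I.
$$
By (3.6), $F(x)\prec^lF(\bar x)$, a contradiction. Hence $\bar x\in\operatorname{wargmin}_x(\mathcal{VP}_p)$. The other inclusion is (2.1). □

In Example 2.6 (i) with affine $b$ and a mixed-integer linear feasible set $\Omega$, the problem $(\mathcal{VP}_p)$ is an ordinary multi-objective mixed-integer linear program.

**Remark 3.11** Let $C'=\{y\mid My\ge0\}$ be a pointed solid cone, where $M\in\mathbb Z^{m'\times m}$ has no zero row. The set relations between $Y$ and $Y'$ w.r.t. $C'$ are those between $MY$ and $MY'$ w.r.t. $\mathbb R^{m'}_+$. The results above thus extend to such cones, with $m'$ in place of $m$ and $MP$ in place of $P$.

### 3.3 Lower Bounds on the Number of Objectives

For a class $\mathcal Y$ of nonempty compact sets, let $\nu(\mathcal Y)$ be the least $p$ for which some map $f\colon\mathcal Y\to\mathbb R^p$ satisfies
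$$
Y\prec^lY'\iff f(Y)<f(Y')\qquad\text{for all }Y,Y'\in\mathcal Y.
$$
No regularity of $f$ is required. The condition says precisely that $f$ preserves the weakly minimal solutions of every problem $(\mathcal{SP}^l)$ with values in $\mathcal Y$. For the necessity, consider problems with two feasible points.

Our tool is the standard example of Dushnik and Miller [4].

**Lemma 3.12** *Let $X_1,\dots,X_p,Y_1,\dots,Y_p\in\mathcal Y$ be such that $X_i\prec^lY_j$ if and only if $i\ne j$. Then $\nu(\mathcal Y)\ge p$.*

*Proof.* For each $i$, some component $\psi$ of $f$ satisfies $\psi(X_i)\ge\psi(Y_i)$. If one component served two indices $i\ne j$, we would obtain
$$
\psi(X_i)\ge\psi(Y_i)>\psi(X_j)\ge\psi(Y_j)>\psi(X_i),
$$
which is impossible. □

The next theorem shows that the Graver norm is the right parameter for each individual matrix.

**Theorem 3.13** *Let $m\ge2$ and $c\in\mathbb N$, let $A$ be an integer matrix with nontrivial kernel, and set $G=c\,g_1(A)$. Then*
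$$
G\le\nu(\mathcal Y_m(A,c))\le(3mG)^{10m^2}.
$$

*Proof.* The upper bound follows from Theorem 3.8. For the lower bound, choose $g\in\mathcal G(A)$ with $\|g\|_1=g_1(A)$. In (2.2), take $b=0$, $\underline z_j=\min\{0,g_j\}$ and $\overline z_j=\max\{0,g_j\}$. The minimality of $g$ gives $Z=\{0,g\}$.

Let the first two rows of $P$ be $c\operatorname{sign}(g)^\top$ and $-c\operatorname{sign}(g)^\top$, and let all other rows be zero. Then $Pg=(G,-G,0,\dots,0)$. So, for $i\in[G]$, the class $\mathcal Y_m(A,c)$ contains
$$
X_i:=\{(i-G,-i,0,\dots,0),\ (i,-i-G,0,\dots,0)\}.
$$
It also contains the singletons $Y_j:=\{(j,-j,1,\dots,1)\}$ for $j\in[G]$. The first point of $X_i$ is strictly below the point of $Y_j$ exactly if $j<i$, and the second exactly if $j>i$. Lemma 3.12 completes the proof. □

For fixed $m$ and $c$, the numbers $\nu(\mathcal Y_m(A,c))$ are therefore bounded on a family of matrices if and only if the Graver 1-norms are. They are polynomially bounded in the matrix size if and only if these norms are.

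We turn to the exponent, both for arbitrary objectives and for $(\mathcal{VP}_p)$.

**Theorem 3.14** *Let $m\ge2$, $c\in\mathbb N$ and $p^*:=(c+1)^{\lfloor m^2/4\rfloor}$. There is a one-row matrix $A$ with $g_1(A)=2$ and the following properties.*

*(i) We have $\nu(\mathcal Y_m(A,c))\ge p^*$.*

*(ii) Some problem $(\mathcal{SP}^l)$ with values in $\mathcal Y_m(A,c)$ has a weakly minimal solution that lies in no set $\operatorname{wargmin}_x(\mathcal{VP}_p)$ with $p<p^*$.*

*Proof.* Let the $k$ columns of $P$ be all nonzero vectors in $\mathbb Z^m\cap[-c,c]^m$. Let $A=(1,\dots,1,-1)$ have $k+1$ columns, so that $g_1(A)=2$.

Put $h:=\lfloor m/2\rfloor$. There are $p^*$ vectors $a\in[(c+1)^h-1]_0^{m-h}$. For each of them, define
$$
\lambda^a:=\bigl(1,\ c+1,\ \dots,\ (c+1)^{h-1},\ a_1+\tfrac12,\ \dots,\ a_{m-h}+\tfrac12\bigr).
$$
Let $a_j<a'_j$, and write $a'_j=\sum_{i=1}^h\delta_i(c+1)^{i-1}$ with digits $\delta_i\in[c]_0$. The column $v=e^{h+j}-\sum_{i=1}^h\delta_ie^i$ of $P$ satisfies
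$$
(\lambda^a)^\top v<0<(\lambda^{a'})^\top v.
$$
Perturb the vectors $\lambda^a$ slightly, such that they stay positive, these strict inequalities persist, and none of them is orthogonal to a column of $P$. Then $(\lambda^a)^\top Pz$ has a unique minimizer $\zeta^a$ on $\{0,1\}^k$, and the $\zeta^a$ are pairwise distinct. Since $\lambda^a$ is positive,
$$
z\in\{0,1\}^k,\ Pz\le P\zeta^a\quad\Longrightarrow\quad z=\zeta^a. \tag{3.9}
$$
In particular, the points $P\zeta^a$ are distinct. Define
$$
\bar Y:=\{Pz\mid z\in\{0,1\}^k\},\qquad X_a:=\{Pz-e\mid z\in\{0,1\}^k,\ z\ne\zeta^a\}.
$$
The set $\bar Y$ belongs to $\mathcal Y_m(A,c)$, with a cost-free last variable $\sigma=\sum_iz_i\in[0,k]$. So does $X_a$: substituting $1-z_i$ for $z_i$ wherever $\zeta^a_i=1$ turns the condition $z\ne\zeta^a$ into $\sigma\ge1$, and changes only $y^0$ and the signs of some columns of $P$.

By (3.9) and integrality, $P\zeta^a\notin X_a+\operatorname{int}(C)$. Every other point of $\bar Y$ lies in $X_a+\operatorname{int}(C)$. Lemma 3.12 with $Y_a=\{P\zeta^a\}$ proves (i).

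For (ii), take feasible points $\bar x$ and $x^a$ with $F(\bar x)=\bar Y$ and $F(x^a)=X_a$. Then $\bar x$ is weakly minimal. Any tuple of fewer than $p^*$ points of $\bar Y$ omits some $P\zeta^a$, and is then strictly dominated by a tuple from $X_a$. □

Taking $c=\lfloor G/2\rfloor$, we conclude that $\log\nu(\mathcal Y_m(G))=\Theta(m^2\log G)$ for $G\ge m\ge2$, with absolute constants.

### 3.4 Mixed-integer Values

Finally, we allow continuous variables. Fix integer matrices $A$ and $P$ with $k_1+k_2$ columns, where $P$ has $m$ rows and all polyhedra $\{z\mid Az\le b\}$ are bounded. Put
$$
Y(b):=\{Pz\mid Az\le b,\ z\in\mathbb Z^{k_1}\times\mathbb R^{k_2}\}.
$$
For $k_1=0$ or $k_2=0$, arbitrary real right-hand sides are covered by [5, Theorem 3.21] and by Example 2.6 (i), respectively. In the mixed case, the integrality of $b$ matters.

**Theorem 3.15** *Let Assumption 1 hold with $F(x)=Y(b(x))$, where $b(x)$ is integral for all $x\in\Omega$. There is a finite set of triples $(\ell,N,r)$ with rational $r$, depending only on $A$, $P$ and $k_1$, with the following property. If it replaces $\mathcal I$ in (3.5), then (3.6) holds for all values of $F$ and all $\diamondsuit\in\{l,u,s\}$. Moreover, $(\mathcal{SP}^l)$ satisfies (wFDVP) w.r.t. $(\mathcal{VP}_p)$.*

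*Proof.* Let $b$ be integral and $Y=Y(b)\ne\emptyset$. Fix the integer variables, and eliminate the continuous ones from $Az\le b$, $Pz\le y$ by the Farkas lemma. This shows that $Y+C$ is a finite union of polyhedra $\{y\mid\bar Ay\ge\beta\}$ with integral $\beta$. Here $\bar A$ is a nonnegative integer matrix without zero rows that does not depend on $b$ or on the fixed values. The set $Y+\operatorname{int}(C)$ is the union of the corresponding sets $\{y\mid\bar Ay>\beta\}$.

Call two points equivalent if they have the same vectors $\lfloor\bar Ay\rfloor$ and $\lceil\bar Ay\rceil$. Both unions above consist of whole equivalence classes. Each class is defined by rational linear equations and strict inequalities, so it contains a rational point. Up to integer translations there are finitely many classes. Hence there is $q_1\in\mathbb N$ such that every class meets $q_1^{-1}\mathbb Z^m$. With $q_2:=q_1\|\bar Ae\|_\infty$, we have
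$$
y\in Y+\operatorname{int}(C)\iff y-q_2^{-1}e\in Y+C\qquad\text{for }y\in q_1^{-1}\mathbb Z^m. \tag{3.10}
$$

Let $q_3$ be $q_2$ times a positive common multiple of the nonzero subdeterminants of $\binom AP$. Define
$$
\tilde Y:=\{q_3Pz\mid Az\le b,\ z\in\mathbb Z^{k_1}\times q_3^{-1}\mathbb Z^{k_2}\}.
$$
By Example 2.6 (i), $\tilde Y$ lies in $\mathcal Y_m(G)$ for some $G$ independent of $b$. For $y\in q_2^{-1}\mathbb Z^m$ and fixed integer variables, the continuous variables satisfying $Az\le b$, $Pz\le y$ form a polytope. By Cramer's rule, its vertices lie in $q_3^{-1}\mathbb Z^{k_2}$. Therefore
$$
y\in Y+C\iff q_3y\in\tilde Y+C\qquad\text{for }y\in q_2^{-1}\mathbb Z^m.
$$
Let $w\in q_2^{-1}\mathbb Z^m\setminus(Y+C)$. Apply Theorem 3.5 to $\tilde Y$ and $q_3w$, and restrict its conclusion to $u\in q_3\mathbb Z^m$. This shows that (3.1) holds for $Y$ and $w$, with some $\ell\in[D]_0^m\setminus\{0\}$ and $N\in[H]$.

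We take all triples with $\ell$ and $N$ in these ranges and $r\in q_1^{-1}\mathbb Z^m\cap[0,N\ell^\top e)^m$. Let $Y$ and $Y'$ be values of $F$. The implications from left to right in (3.6) follow from Lemma 3.7 (i).

If $Y\not\preceq^lY'$, then $(Y'+C)\setminus(Y+C)$ contains an equivalence class, and thus a point $w\in q_1^{-1}\mathbb Z^m$. For this point, (3.1) gives (3.7).

If $Y\not\prec^lY'$, we similarly find $w\in q_1^{-1}\mathbb Z^m$ in $(Y'+C)\setminus(Y+\operatorname{int}(C))$. Apply (3.1) to $w-q_2^{-1}e$. By (3.10), the set $\mathcal R_{\ell,N,w}$ does not meet $Y+\operatorname{int}(C)$. So (3.7) holds with $\ge$ in place of $>$.

In both cases, Lemma 3.7 (iii) replaces $w$ by an admissible $r$. This proves (3.6) for $\diamondsuit=l$. For the other relations, add the triples obtained for $-P$. The last claim follows as in the proof of Theorem 3.10. □

The integrality of $b(x)$ cannot be dropped.

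**Example 3.16** Let $\Omega=\{(\theta,\theta,j)\mid\theta\in[0,1],\ j\in\{0,1\}\}\cup\{(0,1,0)\}$ and
$$
F(x)=\{(\xi-2\delta_1,\,-\xi-2\delta_2)\mid\xi\in[x_1,x_2],\ \delta\in\mathbb Z^2,\ \delta\ge0,\ \delta_1+\delta_2=x_3\}.
$$
The matrices are fixed, and the right-hand side is linear in $x$. We have
$$
F(\theta,\theta,1)=\{(\theta-2,-\theta),(\theta,-\theta-2)\},\qquad F(\xi,\xi,0)=\{(\xi,-\xi)\}.
$$
For $\theta,\xi\in[0,1]$, the relation $F(\theta,\theta,1)\prec^lF(\xi,\xi,0)$ holds exactly if $\theta\ne\xi$. By Lemma 3.12, no finite family of objectives represents $\prec^l$ on the values of $F$.

Moreover, $\bar x=(0,1,0)$ is weakly minimal for $(\mathcal{SP}^l)$. Any finite subset of the segment $F(\bar x)$ is strictly dominated by $F(\theta,\theta,1)$ for a suitable $\theta$. Hence $\bar x\notin\operatorname{wargmin}_x(\mathcal{VP}_p)$ for every $p$.

## 4 Conclusions

Set-valued problems whose values come from bounded integer linear programs, with uniformly bounded integer costs and Graver 1-norms, are equivalent to finite multi-objective problems. This holds for all three set relations w.r.t. the nonnegative orthant, and for every feasible set. For a fixed number of criteria, the number of objectives needed for the lower-type relation is polynomially equivalent to the product of the cost bound and the Graver 1-norm. For fixed mixed-integer systems, exactness persists with integral right-hand sides and can fail with real ones.

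The upper bound is polynomial in the magnitude of the costs, and Theorem 3.13 rules out a bound that is polynomial in their encoding length. The full index set $\mathcal I$ is too large to be enumerated in practice, so a useful next step would be a method that generates only the triples needed for a given problem. The best constant in the exponent remains open, as does a description of the mixed-integer matrices that admit a finite scheme for all real right-hand sides.
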